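# Exact Rates of Safe Improvement of the Sample Mean in Non-Parametric Tail Classes

Claude

*Autonomous unpublished manuscript*

## Summary

Levit (1990) found the rates at which the quadratic risk of the sample mean can be reduced when the order of the tails is known. We ask how much of this reduction is available to a *safe* estimator: one that is no worse than the sample mean at any distribution with finite variance and a median in $[-1,1]$. We find the exact rate, uniformly over a small vicinity of a given distribution, in each of Levit's three finite-variance examples. For tails of order $x^{-\alpha}$, $\alpha>2$, it is $(n\log\log n)^{2/\alpha}/(n^2\log n)$. In his example at the edge of finite variance, the fraction of the improvement that survives is asymptotic to $\log\log n/\log n$, with constant one. A single estimator attains the rates in both of these examples without knowledge of the tails. No more can be gained if safety is required only on an arbitrarily small variation ball.

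## 1. Introduction

Levit (1990) showed that truncation improves the sample mean, that the rate of improvement is governed by the tails, and that this rate cannot be exceeded. His estimators are tuned to a tail envelope. If a small fixed mass is moved beyond the truncation level, they become far worse than the sample mean. The aim of this paper is to determine how much of the improvement can be had without this danger.

Some prior information is needed, since the sample mean is admissible when all finitely supported distributions are allowed (see Meeden, Ghosh and Vardeman (1985)). We assume only a bound on the median, which says nothing about the tails. The results are as follows, with $\xi_F(x)=E_F[X^2;|X|>x]$.

| Order of the tails | Levit's improvement | Best safe improvement |
|---|---|---|
| $x^\mu e^{-\beta x^\alpha}$ | $(\log n)^{2/\alpha}/n^2$ | $(\log n)^{\max(2/\alpha-1,\,1/\alpha)}/n^2$ |
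| $x^{-\alpha}$, $\alpha>2$ | $n^{2/\alpha}/n^2$ | $(n\log\log n)^{2/\alpha}/(n^2\log n)$ |
| $x^{-2}$ with logarithmic factors (Example 3 below) | $\xi_F(\sqrt n)/n$ | $\dfrac{\log\log n}{\log n}\,\xi_F(\sqrt n)/n$ |

The first two rows give orders, and the last gives asymptotic equivalents. In the first row the optimal estimators are tuned to the tails, although they are safe whatever the tails are. In the other two rows one estimator serves throughout. The results are asymptotic, and we make no claim about moderate sample sizes.

The factor $1/\log n$ comes from following Levit's exponential families over a much longer range than he needed. The factor $\log\log n$ has a different source. A safe estimator can afford to extrapolate from the sample into the part of the tail that only $n\log\log n$ observations would reach. In the last example this factor is lost by every estimator that subtracts a non-decreasing function of the observations from the sample mean.

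Searls (1966), Fuller (1991) and Rivest (1994) compared Winsorized means with the sample mean for specified skewed populations. Later work on heavy-tailed means, such as Catoni (2012) and Dang, Lee, Song and Valiant (2023), concerns deviation bounds rather than domination in quadratic risk. We know of no earlier result on the size of a safe improvement.

Several ideas are borrowed. Doing well on a small set under a global risk constraint goes back to Hodges and Lehmann (1952) and Bickel (1983). The differential inequality of Section 3 is that of Hodges and Lehmann (1951) and Karlin (1958), and averaging over a truncated exponential family is Levit's device. Extrapolation by oscillating weights is due to Good and Toulmin (1956); see Orlitsky, Suresh and Wu (2016) for its logarithmic range. Polyanskiy and Wu (2019) bound such extrapolation by complex analysis.

Section 3 gives the lower bound on the risk, Section 4 constructs the estimator, and Section 5 treats the examples.

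## 2. Preliminaries and Definitions

Let $X_1,\dots,X_n$ be independent with distribution $F$, mean $\Psi(F)$ and finite variance $\sigma_F^2$. Put
$$S=\sum X_i,\qquad \bar F(x)=P_F(|X|>x),\qquad L=\log n,\qquad \ell=\log L .$$
Any estimator can be written as $\Psi_n=(S-H)/n$, and we call $H$ its *correction*. With $R_n(\Psi_n,F)=E_F(\Psi_n-\Psi(F))^2$, define the gain
$$G(H,F)=n^2\big(\sigma_F^2/n-R_n(\Psi_n,F)\big)=2\operatorname{Cov}_F(S,H)-E_FH^2. \tag{2.1}$$
Averaging $H$ over permutations of the sample, or over auxiliary randomization, can only increase $G$. Randomized corrections may therefore be allowed or excluded at will.

**Definition 1.** An estimator, or its correction $H$, is *safe* on a class $\mathcal S$ if $G(H,F)\ge0$ for all $F\in\mathcal S$.

Unlike Levit's Definition 3, this allows no remainder term. Our largest class is
$$\mathcal M=\{F:\ \sigma_F^2<\infty,\ P_F(X>1)\le\tfrac12,\ P_F(X<-1)\le\tfrac12\}.$$
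Given $F_0$, $p\ge0$ with $E_0|X|^p<\infty$, $\delta>0$ and $0<\eta\le1$, let
$$\mathcal B_p=\Big\{F:\ \sigma_F^2<\infty,\ \int(1+|y|^p)\,|F-F_0|(dy)\le\delta\Big\},\qquad V=\{F:\ e^{-\eta}F_0\le F\le e^{\eta}F_0\}.$$
Thus $\mathcal B_0$ is a variation ball, while the members of $V$ have tails of the same order as $F_0$. We write $\xi=\xi_{F_0}$.

**Definition 2.** The *safe improvement* on $V$ relative to $\mathcal S$ is
$$\Gamma_n(\mathcal S)=n^{-2}\sup_{H\text{ safe on }\mathcal S}\ \inf_{F\in V}G(H,F).$$

The following is a form of the known solution of Turán's extremal problem for the disc; see Gorbachev (2001). We include the short proof.

**Lemma 2.1.** Let $g$ be an even entire function of exponential type at most 2, bounded and non-negative on the real line. Then $g(0)\le\frac14\int_0^\infty2\zeta g(\zeta)\,d\zeta$.

*Proof.* Assume the integral is finite. By Akhiezer's factorization (Boas (1954), Theorem 7.5.1), $g=|f|^2$ on the real line, with $f$ entire of exponential type at most 1. The even part $f_e$ satisfies $f_e(0)=f(0)$, $|f_e|^2\le g$ on the real line, and hence $|f_e(\zeta)|\le Ce^{|\operatorname{Im}\zeta|}$.

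By the Paley–Wiener theorem, the square integrable function $v\mapsto f_e(|v|)$ on $\mathbb R^2$ has its spectrum in the unit disc. Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's theorem give $|f(0)|^2\le\pi(2\pi)^{-2}\int_{\mathbb R^2}g(|v|)\,dv$, which is the claim. ∎

## 3. Safe Estimators: Lower Bounds

Fix $F_0$ with finite variance. Consider sequences $\nu\to\infty$, $K\ge\nu$ and $M\to\infty$, and put $m=\log M$.

**Assumption TM** (tail moments). The sequence $e_n=nm\nu^{-1}E_0[|X|;|X|>\nu]$ is bounded, and $5n\xi(K)\le\nu^2/M^2$.

**Assumption LI** (long-range integrability). For large $n$,
$$\Delta_n=\int_{|y|\le\nu}(1+|y|^p)\big(e^{(M+2)|y|/\nu}-1\big)\,dF_0+(1+K^p)\,\frac{m^3e^M}{n}\le\delta_0,$$
where $\delta_0=\delta_0(F_0,p,\delta)\in(0,\frac12)$ is a small constant fixed in Step 1 below.

**Theorem 3.1.** Let TM and LI hold, and let $H=H_n$ be safe on $\mathcal B_p$. For large $n$ there is $F_n\in V$, with $dF_n/dF_0=1+o(1)$ uniformly on $\{|y|>\nu\}$, such that:

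a) $G(H,F_n)\le C\,(\nu^2+mn\xi(\nu))/M$.

b) If $e_n\to0$, $\nu^2=O(n\xi(\nu))$, and $\xi(\nu')\sim\xi(\nu)$ for some $\nu'$ with $\nu'/\nu\to\infty$, then
$$G(H,F_n)\le(1+o(1))\,mn\xi(\nu)/M .$$

c) If $me_n$ is bounded and $H$ is non-decreasing in each observation, then $G(H,F_n)\le C(\nu^2+n\xi(\nu))/M$.

The constants and the $o(1)$ terms do not depend on $H$.

*Proof.* Take $H$ symmetric and non-randomized, and put $\gamma=\nu/M$. Let
$$\Lambda_c(dy)=e^{cy}\mathbf 1(|y|\le\nu)F_0(dy).$$
For a finite measure $\rho$ on $[-K,K]$, of mass $\|\rho\|$, let $P_{c,\rho}$ be the probability measure proportional to $\Lambda_c+\rho/n$. Note that $\|\Lambda_c\|\to1$ uniformly in $0\le c\le2/\nu$. Call $(c,\rho)$ *allowed* if $|c|\le(M+2)/\nu$ and $\|\rho\|\le m^3e^M$.

*Step 1: removing the far tail.* Let $t=\bar F_0(K)$, and let $Q$ be $F_0$ conditioned on $|y|>K$ (if $t=0$, no removal is needed). For $P$ on $[-K,K]$ put $\tilde P=(1-t)P+tQ$.

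For allowed pairs, the weighted distance from $\Lambda_c+\rho/n$ to $F_0$ is at most $\Delta_n+o(1)$. Normalizing and mixing with $Q$ multiply this bound by a constant depending on $F_0$ and $p$, and add $o(1)$. We fix $\delta_0$ so that $\tilde P_{c,\rho}\in\mathcal B_p$ for large $n$.

Given a sample $X$ from $P$, form $\tilde X$ by replacing each observation, independently with probability $t$, by a draw from $Q$. Put
$$H^*(X)=(1-t)^{-1}E[H(\tilde X)\mid X].$$
This does not depend on $P$. It is finite on all of $[-K,K]^n$, because $H$ has finite risk at each allowed $\tilde P_{c,\rho}$ and $\rho$ may have atoms anywhere.

Let $\tilde S=\sum\tilde X_i$, and write
$$\tilde S-E\tilde S=(1-t)(S-ES)+S',\qquad H(\tilde X)=(1-t)H^*+H',$$
where $E[S'|X]=E[H'|X]=0$. We have $2S'H'-H'^2\le S'^2$ and $ES'^2\le nE(\tilde X_1-X_1)^2\le4n\xi(K)$. Hence
$$G(H,\tilde P)\le(1-t)^2G(H^*,P)+4n\xi(K). \tag{3.1}$$
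By TM it follows that $G(H^*,P_{c,\rho})\ge-\gamma^2$ for all allowed pairs.

*Step 2: bounds on the real line.* Let $E_{c,\rho}$ denote expectation under $P_{c,\rho}$, and $b(c,\rho)=E_{c,\rho}H^*$. The path $s\mapsto P_{c+s,\,e^{sy}\rho}$ is an exponential family, so along it $\dot b=\operatorname{Cov}(S,H^*)$. As long as the path is allowed, (2.1) gives
$$2\dot b\ge E(H^*)^2-\gamma^2\ge b^2-\gamma^2. \tag{3.2}$$

Let $\nu\le x\le K$ and $0\le c\le2/\nu$, and let $\rho$ be carried by $[-x,x]$ with $\|\rho\|\le m^3$. The path is then allowed for $|s|\le M/x$. If $v=b-\gamma$ is positive at $s=0$, then $2\dot v\ge v^2$ for $s\ge0$, so $1/v$ decreases at rate at least $1/2$. This forces $v(0)\le2x/M$. Applying the same argument to $-b$ for $s\le0$, we obtain
$$|b(c,\rho)|\le(2x+\nu)/M. \tag{3.3}$$

Now suppose $\|\rho\|\le2m^2$, and let $J=[0,\eta/(2\nu)]$ and $s_0=1/(xm^2)$. For $0\le s\le s_0$ put $\rho_s=e^{1/m^2+sy}\rho$. Then $\rho_s\ge\rho$ and $\|\rho_s\|\le\|\rho\|+5$. Therefore $P_{c+s,\rho}^{\otimes n}\le CP_{c+s,\rho_s}^{\otimes n}$ for $c\in J$. Integrating the first inequality of (3.2) along $(c+s,\rho_s)$ and using (3.3), we get
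$$\int_0^{s_0}E_{c+s,\rho}(H^*)^2\,ds\le Cx/M .$$

Call a function $\omega$ on $J$ a *weight* if $|\omega|\le C\nu$. Cover $J$ by intervals of length $s_0$ and apply the Cauchy–Schwarz inequality. For every weight this gives
$$\int_J|\omega(c)|\,E_{c,\rho}|H^*|\,dc\le Cxm/\sqrt M. \tag{3.4}$$

*Step 3: a bound in the complex plane.* Let $\rho$ and a probability measure $\pi$ be carried by $[-x,x]$, with $\|\rho\|\le m^2$. Put
$$\bar b(z)=\int_J\omega(c)\,b(c,\rho+z\pi)\,dc .$$
With $a=\|\Lambda_c\|+\|\rho\|/n=1+o(1)$, we have
$$b(c,\rho+z\pi)=(a+z/n)^{-n}\int H^*\,d\big(\Lambda_c+(\rho+z\pi)/n\big)^{\otimes n}.$$
This is analytic in $|z|\le m^2$, and its modulus is at most
$$\left(\frac{a+|z|/n}{|a+z/n|}\right)^nE_{c,\rho+|z|\pi}|H^*| .$$
Since $m^4/n\to0$, (3.4) yields
$$|\bar b(z)|\le CxmM^{-1/2}\exp\{(1+o(1))(|z|-\operatorname{Re}z)\}.$$

Define the even function $\varphi(\zeta)=(M/x)\,\bar b(\zeta^2/m)$ for $|\zeta|\le m^{3/2}$. By (3.3), $|\varphi|\le C$ on the real axis, and we may take $C\ge1$. For $z=\zeta^2/m$ we have $|z|-\operatorname{Re}z=2(\operatorname{Im}\zeta)^2/m$. So on the rectangle
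$$|\operatorname{Re}\zeta|\le m^{3/2}/2,\qquad0\le\operatorname{Im}\zeta\le m/2,$$
we have $\log|\varphi|\le\tau m/2$, with $\tau=2+o(1)$. On the boundary of this rectangle, $\log|\varphi|$ is at most the harmonic function
$$\log C+\tau\operatorname{Im}\zeta+\frac{4m}{\cosh\sqrt m}\operatorname{Re}\cosh(2\zeta/m),$$
because $\cos1>1/2$. The last term is $o(1)$ for $|\zeta|\le m/2$. The maximum principle and evenness give
$$|\varphi(\zeta)|\le C\exp\{(2+o(1))|\operatorname{Im}\zeta|\},\qquad|\zeta|\le m/2. \tag{3.5}$$
By Cauchy's estimates on $|z|\le1/m$,
$$|\bar b'(0)|\le Cxm/M,\qquad|\bar b''(0)|\le Cxm^2/M. \tag{3.6}$$
Applying the second bound to $\pi_1$, $\pi_2$ and $(\pi_1+\pi_2)/2$ gives the same bound for the mixed derivative in the directions $\pi_1,\pi_2$.

*Step 4: proof of a).* Let $\lambda(c)=\nu\lambda_0(\nu c)$, where $\lambda_0$ is a fixed continuously differentiable density supported in $[0,\eta/2]$. Both $\lambda$ and $\lambda'/\nu$ are weights. Put
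$$d(\rho,y)=\int_J\lambda(c)\,\partial_zb(c,\rho+z\delta_y)\big|_{z=0}\,dc .$$

Let $\rho_0$ be the restriction of $nF_0$ to $\{\nu<|y|\le K\}$, so that $\int|y|\,d\rho_0\le e_n\nu/m$. Pass from $0$ to $\rho_0$ by adding its restrictions to the shells $2^j\nu<|y|\le2^{j+1}\nu$ in increasing order. At each stage integrate (3.6), with the smallest permissible $x$. For every weight $\omega$, and for $\nu<|y|\le K$, we obtain
$$\Big|\int_J\omega\,b(c,\rho_0)\,dc\Big|\le\frac{C\nu}{M}+\frac{Cm}{M}\int|y'|\,\rho_0(dy')\le\frac{C\nu}{M}, \tag{3.7}$$
$$|d(\rho_0,y)-d(0,y)|\le\frac{Cm^2}{M}\int\max(|y|,|y'|)\,\rho_0(dy')\le\frac{Ce_nm|y|}{M}. \tag{3.8}$$

For $c\in J$, the distribution $F^c=\tilde P_{c,\rho_0}$ lies in $V$ and has the stated density on $\{|y|>\nu\}$. Under $P_{c,\rho_0}$,
$$\operatorname{Cov}(S,H^*)=\partial_cb(c,\rho_0)+\int y\,\partial_zb(c,\rho_0+z\delta_y)\big|_{z=0}\,\rho_0(dy).$$
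Average over $\lambda$. Integrate the first term by parts and apply (3.7) with $\omega=\lambda'/\nu$. With (3.1) and (3.8), this gives
$$\int_J\lambda\,G(H,F^c)\,dc\le\frac{C\nu^2}{M}+\frac{Ce_nm\,n\xi(\nu)}{M}+2(1-t)^2\int y\,d(0,y)\,\rho_0(dy). \tag{3.9}$$
Choose for $F_n$ an $F^c$ whose gain does not exceed this average. By (3.6), $|d(0,y)|\le Cm|y|/M$, and a) follows.

*Step 5: proof of b).* The range $\nu<|y|\le\nu'$ contributes $o(mn\xi(\nu)/M)$ to (3.9), as do the first two terms. It therefore suffices to show that
$$\limsup\frac{M\,d(0,y)}{m\,y}\le\frac12 \tag{3.10}$$
along any sequences of corrections and of points $y$ with $\nu'<|y|\le K$. By reflection, assume $y=x>0$.

Take $\rho=0$, $\pi=\delta_x$ and $\omega=\lambda$ in Step 3. By (3.5), every subsequence has a further subsequence along which $\varphi$ converges locally uniformly. The limit $\varphi_\infty$ is even, entire, of exponential type at most 2, and bounded on the real line. Since $\nu/x\to0$, (3.3) gives $\varphi_\infty\le2$ on the real line. Applied with $\rho=0$ and $x=\nu$, it also gives $\varphi_\infty(0)=0$.

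On the family $P_{c,z\delta_x}$, inequality (3.2) implies $2(\partial_cb+xz\,\partial_zb)\ge-\gamma^2$. Average over $\lambda$, integrate by parts and use (3.3). This gives $xz\,\bar b'(z)\ge-C\nu x/M$, that is, $\zeta\varphi'(\zeta)\ge-C\nu/x$. So $\varphi_\infty$ is non-decreasing on $[0,\infty)$.

Lemma 2.1 now applies to $g(\zeta)=\varphi_\infty'(\zeta)/(2\zeta)$, for which $\int_0^\infty2\zeta g\le2$. Hence $g(0)\le1/2$. Since $g(0)$ is the limit of $M\,d(0,x)/(mx)$, this proves (3.10).

*Step 6: proof of c).* The correction $H^*$ is also non-decreasing. For $y>\nu$, let $h_c(k)$ be its expectation when $k$ observations equal $y$ and the rest are drawn from $P_{c,0}$. Then $h_c$ is non-decreasing, and so
$$0\le\partial_zb(c,z\delta_y)\big|_{z=0}=\frac{h_c(1)-h_c(0)}{\|\Lambda_c\|}\le C\big(b(c,\delta_y)-b(c,0)\big)\le\frac{Cy}{M}.$$
The case $y<-\nu$ is symmetric. Thus $|d(0,y)|\le C|y|/M$, and (3.9) gives c). ∎

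## 4. Safe Estimators: A Construction

In this section $0<\epsilon\le1/100$ is fixed. The constants $C$ are absolute, while $C_\epsilon$ and $n(\epsilon)$ depend only on $\epsilon$.

**Theorem 4.1.** For $n\ge n(\epsilon)$ there is a correction $H$, depending only on $n$ and $\epsilon$, that is safe on $\mathcal M$ and satisfies
$$G(H,F)\ge(1-C\epsilon)\,\frac{n\ell}{L}\,\xi_F(3q/\epsilon^2)$$
for every $F\in\mathcal M$ and every $q\ge1$ with $\bar F(q)\le\epsilon/(n\ell)$.

Put $r=\lceil\epsilon n\rceil$ and $s=n-2r$. The following lemma supplies the extrapolation weights.

**Lemma 4.1.** For $n\ge n(\epsilon)$ there are numbers $h(0)=0,h(1),\dots,h(s)$ such that the polynomial $B(u)=Eh(\operatorname{Bin}(s,u))$ increases from 0 to 1 on $[0,1]$, and
$$B(u)\le n\ell u,\qquad B'(u)\ge(1-C\epsilon)\frac{n\ell}4\ \text{ for }0\le u\le\frac{\epsilon}{n\ell},\qquad|h(k)|\le CkL^{1/2-\epsilon}.$$

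*Proof.* Let $j=\lfloor\frac12\sqrt{(1-2\epsilon)s\ell}\rfloor$. With $P_i$ the Legendre polynomials, put
$$\Pi(u)=\sum_{i<j}(2i+1)P_i(1-2u),\qquad B(u)=j^{-2}\int_0^u\Pi^2 .$$
Then $\int_0^1\Pi^2=\Pi(0)=\max_{[0,1]}|\Pi|=j^2$. Markov's inequality gives $|\Pi'|\le2j^4$ on $[0,1]$. The assertions about $B$ follow.

The degree of $B$ is below $2j\le s$. So $h$ is determined by
$$\sum_kh(k)\binom skz^k=(1+z)^sB\Big(\frac z{1+z}\Big),$$
and $h(0)=0$, $h(s)=1$. For $z\ne-1$ write $z=\tan^2\zeta$ and $y=2|\operatorname{Im}\zeta|$. Then $|1+z|=(1+|z|)/\cosh y$. Also $B(z/(1+z))=B(\sin^2\zeta)$ is a trigonometric polynomial in $2\zeta$ of degree at most $2j$, bounded by 1 on the real line. Its modulus is therefore at most $e^{2jy}$. Now
$$\sup_{y\ge0}\,(2jy-s\log\cosh y)=2j^2/s+O(j^4/s^3)\le(\tfrac12-\epsilon)\ell+o(1).$$
For $0<k<s$, Cauchy's estimate on $|z|=k/(s-k)$ gives
$$|h(k)|\,P(\operatorname{Bin}(s,k/s)=k)\le CL^{1/2-\epsilon}.$$
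By Stirling's formula, the probability is at least $1/(C\sqrt k)$. ∎

*Proof of Theorem 4.1.* We first treat the right tail. Put
$$Y_i=(X_i-1)^+,\qquad u(t)=P(Y>t),\qquad\kappa(t)=\operatorname{Cov}(X,\mathbf 1(Y>t)).$$
Below, $Y$ and $Y'$ denote further independent copies of $Y_1$. Since $X-Y$ is non-decreasing in $X$, replacing $X$ by $Y$ can only decrease its covariance with a non-decreasing function of $Y$. As $P(Y=0)\ge1/2$, for $t\ge0$ we get
$$\kappa(t)\ge(1-u(t))E(Y-t)^++u(t)E(t-Y)^+\ge\tfrac12E[Y;Y>t]. \tag{4.1}$$

*Step 1: the estimator.* Let $v_0=\epsilon L$, $v_1=(1+2\epsilon)L$ and $w=(1+\epsilon)v_1$. Let $W_1,\dots,W_{2r}$ be independent auxiliary variables with distribution function
$$\Phi(v)=\frac{e^v-e^{v_0}}{e^{v_1}-e^{v_0}},\qquad v_0\le v\le v_1 .$$
Define
$$A=\max_{i\le2r}\frac{Y_i}{W_i},\qquad Z=wA,\qquad U=\max_{i\le r}Y_i,$$
$$N(t)=\#\{i>2r:Y_i>t\},\qquad D=\frac1w\int_Z^\infty h(N(t))\,dt .$$
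Note that
$$(1+\epsilon)\max_{i\le2r}Y_i\le Z\le(w/v_0)\max_{i\le2r}Y_i. \tag{4.2}$$
With $\theta=2-12\epsilon$, put
$$H^+=\theta(A+D)+\frac\epsilon L(U+Y_1).$$
Let $H^-$ be the same statistic computed from $-X_1,\dots,-X_n$, and let $H=H^+-H^-$.

The term $D$ produces the gain. The term $A$ pays for its own square, and the last term absorbs the remainders. All these statistics are bounded by a constant, depending on $n$, times $\sum|X_i|$. This justifies the changes in the order of integration below.

Write $S=S_1+S_2$, where $S_1$ is the sum of the first $2r$ observations, and put $I=nE[Y(Y-U)^+]$.

*Step 2: the last term.* By (4.1),
$$\operatorname{Cov}(S,U)=\int_0^\infty r(1-u(t))^{r-1}\kappa(t)\,dt\ge\frac\epsilon2I,\qquad\operatorname{Cov}(S,Y_1)\ge\frac12EY^2. \tag{4.3}$$

*Step 3: the first block.* Let $\chi(a)=E\Phi(Y/a)$. On $(0,\infty)$ the variable $A$ has density
$$f(a)=2r(1-\chi(a))^{2r-1}a^{-2}E[Y\Phi'(Y/a)],$$
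and
$$\operatorname{Cov}(S_1,\mathbf 1(A>a))=2r(1-\chi(a))^{2r-1}\operatorname{Cov}(X,\Phi(Y/a)).$$
The last covariance is non-negative, and $\Phi(Y/a)=0$ unless $Y\ge av_0$. Hence
$$\operatorname{Cov}(X,\Phi(Y/a))\ge\Big(1-\frac{EY}{av_0}\Big)^+E[Y\Phi(Y/a)].$$
Moreover $\Phi(v)\ge\Phi'(v)-2n^{-1-\epsilon}\mathbf 1(v\ge v_0)$. It follows that, for almost every $a$,
$$\operatorname{Cov}(S_1,\mathbf 1(A>a))\ge\Big(1-\frac{EY}{av_0}\Big)^+a^2f(a)-2n^{-\epsilon}E[Y;Y\ge av_0]. \tag{4.4}$$

Given the first block and the $W_i$, the expectation of $A+D$ is $\psi(A)$, where
$$\psi(a)=a+\int_a^\infty B(u(wa'))\,da',\qquad\psi'(a)=1-B(u(wa))\in[0,1].$$
Integrating (4.4) against $\psi'$ gives
$$\operatorname{Cov}(S_1,A+D)\ge EA^2-E[A^2B(u(Z))]-\frac{EY\cdot EA}{v_0}-\frac{2n^{-\epsilon}EY^2}{v_0}.$$
By (4.2),
$$E[Z^2u(Z)]\le E[Y^2;Y>(1+\epsilon)U]\le(1+1/\epsilon)I/n .$$
Also $B(u)\le n\ell u$, and $EY\cdot EA/v_0\le\epsilon EA^2+C_\epsilon EY^2/L^2$. Thus
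$$\operatorname{Cov}(S_1,A+D)\ge(1-\epsilon)EA^2-C_\epsilon(\ell I+EY^2)/L^2. \tag{4.5}$$

*Step 4: the second block.* For a single level, $\operatorname{Cov}(S_2,h(N(t)))=B'(u(t))\kappa(t)$. Therefore
$$T:=\operatorname{Cov}(S_2,D)=\frac1w\int_0^\infty P(Z<t)\,B'(u(t))\,\kappa(t)\,dt\ge0. \tag{4.6}$$

Lemma 4.1 gives $|D|\le CL^{-1/2-\epsilon}\sum_{i>2r}(Y_i-Z)^+$. Let $U'=\max_{r<i\le2r}Y_i$, which is independent of $U$. By symmetry in $Y,Y'$ and by (4.2),
$$E[(Y-Z)^+(Y'-Z)^+]\le E\big[((Y-Z)^+)^2;\,Y'>Z\big]\le E((Y-U)^+)^2\,P(Y'>U')\le\frac{I}{n(r+1)}.$$
The diagonal terms in the square of the sum contribute at most $I$. Hence
$$ED^2\le C_\epsilon L^{-1-2\epsilon}I. \tag{4.7}$$

*Step 5: safety.* Use the superscripts $\pm$ for the two tails. We have $0\le\epsilon(U+Y_1)/L\le3\epsilon A$. So $H^\pm-\theta D^\pm$ lies between $0$ and $(2-9\epsilon)A^\pm$, and
$$H^2\le\sum_\pm\Big\{(1+\epsilon)(2-9\epsilon)^2(A^\pm)^2+C_\epsilon(D^\pm)^2\Big\}.$$
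For $\epsilon\le1/100$ one checks that $2\theta(1-\epsilon)\ge(1+\epsilon)(2-9\epsilon)^2$. Inserting (4.3) and (4.5)–(4.7) into (2.1), we find that $G(H,F)$ is at least the sum over the two tails of
$$2\theta T+\Big(\frac{\epsilon^2}L-\frac{C_\epsilon\ell}{L^2}-\frac{C_\epsilon}{L^{1+2\epsilon}}\Big)I+\Big(\frac\epsilon L-\frac{C_\epsilon}{L^2}\Big)EY^2 .$$
Both brackets are positive for $n\ge n(\epsilon)$. Thus $G(H,F)\ge2\theta(T^++T^-)\ge0$ on $\mathcal M$.

*Step 6: the gain.* Let $q$ be as in the theorem, and $q'=wq/v_0$. For $t>q'$ we have $u(t)\le\epsilon/(n\ell)$ and, by (4.2), $P(Z<t)\ge1-\epsilon$. Furthermore,
$$\int_{q'}^\infty\kappa(t)\,dt\ge\operatorname{Var}(Y-q')^+\ge(1-\epsilon)E((Y-q')^+)^2\ge(1-\epsilon)^3E[X^2;X>2q'/\epsilon].$$
Since $2q'/\epsilon\le3q/\epsilon^2$, (4.6) and Lemma 4.1 give
$$2\theta T\ge(1-C\epsilon)\frac{n\ell}L\,E[X^2;X>3q/\epsilon^2].$$
Adding the two tails completes the proof. ∎

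## 5. Safe Estimators: Applications

We return to Levit's Examples 1–3. Assume that $P_0(X>1)<1/2$ and $P_0(X<-1)<1/2$, and that $\delta$ and $\eta$ are small enough for $\mathcal B_p$ and $V$ to lie in $\mathcal M$. Throughout, $\mathcal S$ is any class with
$$\mathcal B_p\subset\mathcal S\subset\mathcal M .$$
The conclusions therefore hold both for the whole of $\mathcal M$ and for a small ball. The constants in $\asymp$ may depend on $F_0,p,\delta,\eta$.

**Example 1.** Let $\bar F_0(x)\asymp x^\mu e^{-\beta x^\alpha}$ as $x\to\infty$, where $\alpha,\beta>0$ and $\mu$ is real. Let $p\ge0$.

**Proposition 5.1.** $\Gamma_n(\mathcal S)\asymp n^{-2}(\log n)^{\max(2/\alpha-1,\,1/\alpha)}$.

The form of the rate changes at exponential tails, which does not happen for Levit's rate.

*Proof.* Take $\nu=K=(3L/\beta)^{1/\alpha}$ and $M=\vartheta\min(L,\nu)$, with $\vartheta>0$ small. Then $n\xi(\nu)=n^{-2+o(1)}$, so TM holds. For $|y|\le\nu$ we have $(M+2)|y|/\nu\le C\vartheta|y|^{\min(\alpha,1)}$. By dominated convergence, LI holds for small $\vartheta$. Theorem 3.1 a) bounds the gain by $C\max(\nu^2/L,\nu)$, as required.

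For the converse, use the notation of (4.1). Choose $t\asymp L^{1/\alpha}$ with $\bar F_0(t+1)\asymp1/n$. After a reflection if necessary, $u=u(t)\asymp1/n$ uniformly on $V$, and $u(1)$ is bounded away from zero there.

Let $U_k=\max_{i\le k}Y_i$ and $L_1=\sum_{k\le n}1/k$. Consider
$$H_1=\frac t{4L_1}\Big\{\mathbf 1(U_n>t)+\frac1{L_1}\sum_{k\le n}\frac{\mathbf 1(U_k>t)}k\Big\}.$$
For any $F\in\mathcal M$, (4.1) gives $\operatorname{Cov}(S,\mathbf 1(U_k>t))\ge\frac t2ku(1-u)^{k-1}$. The sum over $k$ therefore contributes at least $t^2P(U_n>t)/(4L_1^2)\ge EH_1^2$ to $2\operatorname{Cov}(S,H_1)$. Hence
$$G(H_1,F)\ge\frac{t^2}{4L_1}\,nu(1-u)^{n-1}.$$
Next consider
$$H_2=\tfrac14\mathbf 1(Y_1>1)\Big\{1+\mathbf 1\big(\max_{i\ge2}Y_i>t\big)\Big\}.$$
By (4.1), $2\operatorname{Cov}(X_1,H_2)\ge u(1)/4\ge EH_2^2$. The other observations give
$$G(H_2,F)\ge\tfrac14\,t\,u(1)\,(n-1)u(1-u)^{n-2}.$$
Both corrections are thus safe on $\mathcal M$. Their gains on $V$ are at least of order $t^2/L$ and $t$ respectively. ∎

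**Example 2.** Let $\bar F_0(x)\asymp x^{-\alpha}$ with $\alpha>2$, and let $0\le p<\alpha$.

**Proposition 5.2.** We have
$$\Gamma_n(\mathcal S)\asymp\frac{(n\log\log n)^{2/\alpha}}{n^2\log n}.$$
The estimator of Theorem 4.1, with a fixed small $\epsilon$, attains this rate for every $\alpha>2$.

Since $p$ may be arbitrarily close to $\alpha$, the full price of safety is already paid when we guard against a small error in the tail index.

*Proof.* Let $\nu=(n\ell)^{1/\alpha}$. Theorem 4.1, with $q$ a large multiple of $\nu$, gives a gain on $V$ of order at least $n\ell\nu^{2-\alpha}/L=\nu^2/L$.

For the converse, take $K=\nu L^{3/(\alpha-2)}$ and $M=\vartheta L$, with $0<\vartheta<1-p/\alpha$. Then $m\sim\ell$, $e_n=O(1)$ and $n\xi(K)=O(\nu^2/(\ell L^3))$, so TM holds. In LI, the range $|y|\le\nu/M^2$ contributes $O(1/M)$. The rest of the integral and the second term are both at most $n^{\vartheta+p/\alpha-1+o(1)}$, which tends to zero. Theorem 3.1 a) bounds the gain by $C\nu^2/L$. ∎

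**Example 3.** Let $p=0$. With $\log_k$ the $k$-fold logarithm, $k\ge1$ and $\alpha>1$, let
$$\bar F_0(x)\asymp\Big(x^2(\log_kx)^\alpha\prod_{i<k}\log_ix\Big)^{-1}.$$
Here $\xi(x)\asymp(\log_kx)^{1-\alpha}$. Levit's estimator $n^{-1}\sum X_i\mathbf 1(|X_i|<\sqrt n)$ reduces the risk by $(1+o(1))\xi_F(\sqrt n)/n$. We can find the exact fraction of this that is safe.

**Proposition 5.3.** a) As $n\to\infty$,
$$\sup_{\Psi_n\text{ safe on }\mathcal S}\ \inf_{F\in V}\ \frac{\sigma_F^2/n-R_n(\Psi_n,F)}{\xi_F(\sqrt n)/n}=(1+o(1))\,\frac{\log\log n}{\log n}.$$
The estimator of Theorem 4.1 attains this up to a factor $1-C\epsilon-o(1)$, for all $k$ and $\alpha$.

b) If the supremum is restricted to corrections that are non-decreasing in each observation, it is $O(1/\log n)$.

*Proof.* We have $x^2\bar F_0(x)\le C\xi(x)/\log x$ for large $x$. Integration by parts gives, for large $x<x'$,
$$\xi(x)-\xi(x')\le C\xi(x)\,\frac{1+\log(x'/x)}{\log x}.$$
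Consequently $\xi_F(x)\sim\xi_F(\sqrt n)$, uniformly in $F\in V$, whenever $\log(x/\sqrt n)=O(\ell)$. Also $\bar F(\sqrt n)=O(1/(nL))$ on $V$. Theorem 4.1 with $q=\sqrt n$ now shows that the ratio in a) can be made at least $(1-C\epsilon-o(1))\ell/L$ throughout $V$.

For the converse, take
$$\nu^2=n\xi(\sqrt n),\qquad\nu'=L\sqrt n,\qquad M=(1-\epsilon)L,$$
and take $K\ge\nu$ so large that $5n\xi(K)\le\nu^2/M^2$. Then $\xi(\nu)\sim\xi(\nu')\sim\xi(\sqrt n)$, and
$$e_n\le Cnm\bar F_0(\nu)=O(\ell/L).$$
Splitting the integral in LI at $\nu/M^2$ gives $\Delta_n\le O(1/M)+n^{-\epsilon+o(1)}$. All the hypotheses on the sequences in Theorem 3.1 b) and c) therefore hold.

Since $\nu\le\sqrt n$ for large $n$, we have $\xi_{F_n}(\sqrt n)\sim\xi(\sqrt n)$. So the ratio at $F_n$ is at most $(1+o(1))\ell/((1-\epsilon)L)$ in general, and is $O(1/L)$ for non-decreasing corrections. Letting $\epsilon\to0$ completes the proof. ∎

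Truncation and Winsorization at fixed levels have non-decreasing corrections. So does shrinking the largest observation towards zero by a fixed factor. By b), no tuning of these estimators can be both safe and of optimal rate in Example 3. The sharp constants in Examples 1 and 2 are not determined here.
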